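# Forecast and Confirm: Instance-Optimal Reliability Inference with a Shared Target, up to a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor can bound the failure rate of a randomized release mechanism by evaluating many draws on one sealed target. We determine how small that bound can be, separately for every mechanism and every target law. Let $\rho_n^*$ be the best bound that any valid audit attains from $n$ sealed records, given unlimited draws and computation. An explicit trimmed Hilbert–Schmidt norm of the loss covariance determines $\rho_n^*$ within a factor of two, up to an arbitrarily small additive error and a constant rescaling of $n$. We give a polynomial-time certificate that confirms an untrusted development forecast and is valid whatever the forecast says. With an accurate forecast, it reports at most $2\rho_n^*+\varepsilon$ from $O(n)$ sealed records and at most $\rho_n^*+\varepsilon$ from $O(n^2)$. This trade-off is sharp. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time audit attains the factor $2-\varepsilon$, even from $n^{2-\varepsilon}$ records.

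## 1 Introduction

A group that relies on a synthetic-data generator needs to know how often it produces an inadequate release. Mahato and Dhungana [1] bound this failure rate using independent draws and one sealed target. Their ProxyGuard audit has a named mode and a direct mode, and a development pilot chooses between them. Both modes compare each empirical risk with its limit. At risk margin $\gamma$, their sufficient target sizes are at least of order $\gamma^{-2}$.

Two questions remain. Could another audit do much better on the mechanism at hand? The sharpness result in [1] covers only corrections based on a mean bound, whereas the auditor sees a whole loss array. Also, can records already used in development reduce the number that must be sealed? Such records carry no guarantee, and several studies in [1] lose theirs for this reason.

We answer both questions. Used records supply a forecast of each release's risk. The sealed target then only has to confirm that the forecast is accurate on average over releases. This can be quadratically cheaper than validating a single release, and it is essentially the best that an efficient audit can do.

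**Contributions.** **First,** we characterize the best attainable failure bound for every mechanism and target, with no structural assumption on the bounded losses. **Second,** we give a finite-sample certificate that meets the characterization and is planned by one convex program. **Third,** we prove that the remaining factor of two is an exact computational threshold, which persists until the target size is almost squared.

| Sealed records | Failure bound in polynomial time | Result |
|---|---|---|
| $O(n)$ | $2\rho_n^*+\varepsilon$ is attained | Theorem 3(a) |
| $n^{2-\varepsilon}$ | $(2-\varepsilon)\rho_n^*$ is NP-hard to attain | Theorem 4 |
| $O(n^2)$ | $\rho_n^*+\varepsilon$ is attained | Theorem 3(b) |

The hidden constants depend only on $\varepsilon$, the error level, and the number of requirements.

## 2 Related work

Learn-then-Test certifies named configurations [2]. ProxyGuard adds the mechanism estimand, and we keep its conditioning on draws and its split between draw error and target error [1]. Neither work compares its procedure with all valid audits.

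Our benchmark follows instance-optimal identity testing. Valiant and Valiant obtain a trimmed norm for testing in total variation [3], and later work treats other norms and confidence levels [4, 5]. Bun, Desai, and Ferreira Pinto test against classes of distinguishers [6]. Those alternatives are defined by a distance. Ours is defined by the mass of one-sided threshold crossings, and this one-sidedness produces the factor of two.

PAC verification also checks untrusted claims on a small trusted sample [7]. The verifier bounds for statistical queries in [8, 9] remain inverse quadratic in the tolerance. Ours can be inverse linear.

Several tools are borrowed. Quadratic tests and Gaussian priors are classical in signal detection [10]. Confidence balls around a pilot estimate appear in [11], and our pair of U-statistics follows [12]. The rare-record perturbation goes back to [13]. The decomposition of a Gaussian sign comes from Rietz's proof of Grothendieck's inequality [14]. Theorem 4 reduces from agnostic learning of halfspaces [15]. Proposition 5 adapts the moment-matching bounds for binomial mixtures in [16, 17].

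## 3 What it means for an audit to be optimal

### 3.1 Mechanism, target, and failure rate

A frozen mechanism draws a release $q$ from a law $G$. Requirement $j\le J$ has a measurable loss $X_j(q,z)\in[0,1]$ and a limit $\tau_j$. Both absolute risks and relative regrets take this form after rescaling. Releases and records lie in standard Borel spaces. Under a target law $P$, write $\mu_{qj}=\mathbb E_PX_j(q,Z)$. The failure rate is
$$
\rho(P)=G\{q:\mu_{qj}\ge\tau_j\text{ for some }j\},
$$
and the reliability of [1] is $1-\rho(P)$.

**Assumption (Sealed target, known range).** Target records are i.i.d. and independent of all draws and development choices. The record space contains a point $\dagger$ at which every loss equals one. The limits satisfy $0<\tau_j\le3/4$.

The point $\dagger$ expresses that only the loss range is known. An audit that uses only loss values and covers all bounded losses, as in [1], stays valid when $\dagger$ is adjoined. Replacing $3/4$ by another number below one changes only constants.

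Fix an error level $\alpha\le1/4$ and put $\lambda=\log(2/\alpha)$. The letter $C$ denotes universal constants.

### 3.2 The benchmark

An *audit* is a randomized function $\widehat\rho$ of the target records. It is *valid* if $\Pr_{P'}\{\widehat\rho\ge\rho(P')\}\ge1-\alpha$ for every law $P'$.

**Definition (Best certifiable failure rate).**
$$
\rho_n^*(P)=\inf\{r:\text{some valid audit on $n$ records has }\Pr\nolimits_P(\widehat\rho\le r)\ge3/4\}.
$$

The competing audit may be designed with full knowledge of $G$, the losses, and $P$. It may use unlimited draws and computation. It must, however, stay valid if the target is not $P$. The benchmark thus covers both modes of [1], all their tunings, and independent batches totalling $n$ records.

### 3.3 Resolved releases

Under $P$, define the margins $\Delta_{qj}=\tau_j-\mu_{qj}$ and $\Delta_q=\min_j\Delta_{qj}$. For valid releases $q,q'$ and a set $T$ of valid releases, put
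$$
\Gamma(q,q')=\sum_{j,j'}\frac{\operatorname{Cov}_P\{X_j(q,Z),X_{j'}(q',Z)\}^2}{\Delta_{qj}^2\,\Delta_{q'j'}^2},
\qquad
H(T)^2=\iint_{T\times T}\Gamma\,dG\,dG .
$$

**Definition (Resolved set).** A set $T$ is *$(A,L)$-resolved* if $\Delta_q\ge1/A$ on $T$ and $H(T)\le L$. The *unresolved mass* is
$$
\delta(L)=\inf\{G(T^c):T\text{ is }(L,L)\text{-resolved}\}.
$$

Thus $\delta(L)$ is the mass one must discard before the remaining releases have usable margins and weak dependence relative to those margins.

## 4 From forecasts to reliability

### 4.1 The certificate

Draw $Q_1,\dots,Q_R$ independently from $G$. Index release–requirement pairs by $a=(r,j)$ and write $X_a(z)=X_j(Q_r,z)$. Let $\mu_a$ and $K_{aa'}$ be the true means and covariances of these losses.

Development supplies forecasts $\tilde\mu_a\in[0,1]$ and a positive semidefinite matrix $\tilde K$. They may depend on the draws and on any used data. Let $\ell$ be the smallest odd integer at least $2.5\lambda$. The target consists of $\ell$ blocks of $m\ge2$ records.

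**Plan.** Choose weights $t_r\in[0,1]$, with $t_r=0$ unless $\tilde\mu_{rj}<\tau_j$ for all $j$. Set
$$
w_a=\frac{t_r}{R(\tau_j-\tilde\mu_a)^2},\qquad b=\sum_aw_a,\qquad
\|M\|_w^2=\sum_{a,a'}w_aw_{a'}M_{aa'}^2,
$$
with $w_a=0$ when $t_r=0$. Before opening the target, choose $t$ to minimize
$$
F(t)=\frac1R\sum_r(1-t_r)+2\cdot10^5\,\Pi(t),
\qquad
\Pi(t)=\frac{\|\tilde K\|_w}{m}+\frac b{m^2}. \tag{1}
$$
This is a second-order cone program, because the entrywise square of $\tilde K$ is positive semidefinite.

**Confirm.** Define
$$
f(z,z')=\sum_aw_a\{X_a(z)-\tilde\mu_a\}\{X_a(z')-\tilde\mu_a\}.
$$
Within each block, let $U$ and $V$ be the averages of $f$ and $f^2$ over pairs of distinct records. Put
$$
B=2U_++\frac{160\sqrt V}{m}+\frac{11520\,b}{m^2}.
$$
With $B_1,\dots,B_\ell$ the block values, report
$$
\boxed{\;\widehat\rho=\min\Big\{1,\ \frac1R\sum_r(1-t_r)+\operatorname{median}(B_1,\dots,B_\ell)+\sqrt{\frac{\lambda}{2R}}\Big\}.}\tag{2}
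$$

**Interpretation.** The first term writes off discarded releases. A retained release can be invalid only if its forecast is wrong by a full margin, and the median bounds the mean squared relative forecast error. The last term pays for finitely many draws. The statistic $V$ measures dependence on the sealed records, so validity does not rely on $\tilde K$.

Call the forecast *accurate* if every entry of $\tilde\mu-\mu$ and of $\tilde K-K$ is at most $1/m$ in absolute value.

**Theorem 1 (Validity and power).**

(a) The certificate (2) is valid for every forecast.

(b) Suppose the target is $P$, the forecast is accurate, $T$ is $(A,L)$-resolved, and $m\ge2A$. Then, with probability at least $3/4$,
$$
\widehat\rho\le G(T^c)+C\left\{\frac{L+JA^2/\sqrt R}{m}+\frac{JA^2}{m^2}+\sqrt{\frac\lambda R}\right\}.
$$

All proofs are in Appendix A.

### 4.2 A limit on every audit

If any audit succeeds, then a large resolved set must exist.

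**Theorem 2 (Instance-wise lower bound).** Fix any mechanism, any target $P$, any $n\ge1$, and $\varepsilon\in(0,1)$. Put $A=200n$.

(a) $G\{q:\Delta_q<1/A\}\le\rho_n^*(P)$.

(b) Some $(A,\,CJ\varepsilon^{-5/2}n)$-resolved set $T$ satisfies $G(T^c)\le2\rho_n^*(P)+2\varepsilon$.

The proof splits the releases by a concave maximization. Its optimality conditions yield a random perturbation of $P$ that $n$ records cannot detect. The perturbation moves nearly every unresolved risk by more than its margin. One of its two signs therefore invalidates about half of the unresolved releases.

### 4.3 Instance optimality

**Theorem 3 (Main result).** Fix any mechanism, any target $P$, any $n\ge1$, and $\varepsilon\in(0,1)$. Run (2) with an accurate forecast and $R\ge n^2+C\lambda/\varepsilon^2$ draws.

(a) If $m\ge CJ\varepsilon^{-7/2}n$, then $\widehat\rho\le2\rho_n^*(P)+\varepsilon$ with probability at least $3/4$.

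(b) If $m\ge CJn^2/\varepsilon$, then $\widehat\rho\le\rho_n^*(P)+\varepsilon$ with probability at least $3/4$.

Moreover,
$$
\boxed{\;\tfrac12\,\delta\!\left(\frac{CJn}{\varepsilon^{5/2}}\right)-\varepsilon\;\le\;\rho_n^*(P)\;\le\;\delta\!\left(\frac{\varepsilon n}{C\lambda\sqrt J}\right)+\varepsilon .}\tag{3}
$$

The certificate uses $\ell m\le4\lambda m$ records. It takes neither $n$ nor $\varepsilon$ as input, so the same procedure gives both guarantees.

### 4.4 Why the factor of two is necessary

An *efficient audit* is a randomized polynomial-time algorithm that is valid on every finite instance. It receives $G$, the loss table, and the nominal law $P$ as rational arrays. It also receives $n$ in unary and the target records. Certificate (2), with forecasts computed from $P$, is efficient.

**Theorem 4 (Computational threshold).** Fix rational $\varepsilon\in(0,1)$ and $\rho_0\in(0,1/2]$. Suppose an efficient audit uses at most $n^{2-\varepsilon}$ records and satisfies
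$$
\Pr\nolimits_P\{\widehat\rho\le(2-\varepsilon)\rho_0\}\ge3/4
$$
on every instance with $J=1$ and $\rho_n^*(P)\le\rho_0$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.

For example, suppose some audit can certify reliability $0.95$ from $n$ records. Then (2) certifies $0.899$ from $O(n)$ records and $0.949$ from $O(n^2)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient audit always certifies $0.901$ from $n^{1.99}$ records.

### 4.5 Why the forecast is necessary

**Proposition 5 (Value of used records).** For every sufficiently small $\gamma$, there are a mechanism and a family $\mathcal P$ of targets with two properties. Each $P\in\mathcal P$ has $\rho_n^*(P)\le0.2$ for $n\ge C\lambda/\gamma$. Any single valid audit that reports less than $0.9$ with probability at least $3/4$ throughout $\mathcal P$ needs at least $\gamma^{-2}/\{C\log^4(1/\gamma)\}$ records.

Without information about the target, even unlimited computation leaves a nearly quadratic gap.

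## 5 Examples

**Correlated releases.** Take $J=1$ and $k$ equally likely releases with margin $\gamma$, loss variance $\sigma^2$, and pairwise correlation $c\ge0$. A set of mass $u$ has
$$
H(T)^2=\sigma^4\gamma^{-4}\{c^2u^2+(1-c^2)u/k\}.
$$
Fix $\alpha$ and a failure bound in $(0,1/2)$. By (3), the optimal sealed size is of order
$$
\frac1\gamma+\frac{\sigma^2(c+k^{-1/2})}{\gamma^2}.
$$
With many weakly correlated releases this is $1/\gamma$, even when validating one release takes order $\gamma^{-2}$ records.

**Opposed releases.** Let $Z$ be a fair sign, with $\tau=1/2$ and two equally likely releases. Compare two identical losses $\frac12-\gamma+Z/4$ with the opposed losses $\frac12-\gamma\pm Z/4$. Both pairs have $\delta(L)=1$ for $L<1/(32\gamma^2)$.

For the identical pair, $\rho_n^*=1$ until $n$ reaches order $\gamma^{-2}$, because a small bias in $Z$ invalidates both releases. For the opposed pair, a bias can invalidate only one. Checking that $\dagger$ does not appear then gives $\rho_n^*\le1/2$ for $n\ge\lambda/\gamma$. Both ends of (3) therefore occur. Theorem 4 shows that such cancellations cannot be exploited efficiently in general.

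## 6 Limits of the claim

The constants are large and unoptimized, and we report no experiments. The bounds on target size differ by $\log(2/\alpha)$ and by powers of $J$ and $1/\varepsilon$. We optimize sealed records rather than draws, and Theorem 3 uses order $n^2$ draws. Theorem 4 is a worst-case statement.

Power requires a good forecast. By Hoeffding's inequality, $O(m^2\log(2RJ))$ independent pilot records give an accurate one with high probability. The saving is therefore in sealed records, not in all records. A pilot that has been overfitted can cost power, but it cannot invalidate the certificate.

## 7 Conclusion

One trimmed covariance norm governs what a shared target can certify about a given mechanism. Confirming a development forecast attains that limit within a factor of two in the failure rate. Squaring the target size removes the factor, and no substantially smaller target lets an efficient audit reduce it, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

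## Appendix A Proofs

### Proof of Theorem 1

Condition on the draws and the forecast, so that $t$ is fixed. Define
$$
\theta=\sum_aw_a(\mu_a-\tilde\mu_a)^2,\qquad s^2=\mathbb Ef(Z,Z')^2 .
$$

*One block.* Let $\Phi(z)$ have coordinates $\sqrt{w_a}\{X_a(z)-\tilde\mu_a\}$ and put $S=\mathbb E\Phi\Phi^{\top}$. Then
$$
f(z,z')=\langle\Phi(z),\Phi(z')\rangle,\qquad|\Phi|^2\le b,\qquad|\mathbb E\Phi|^2=\theta,\qquad\|S\|_{\rm op}\le\|S\|_F=s .
$$
Also $\mathbb EU=\theta$ and $\mathbb EV=s^2$.

A U-statistic with symmetric kernel $\psi$ on $m\ge2$ records has variance at most
$$
\frac4m\,\mathbb E\big(\mathbb E[\psi\mid Z]\big)^2+\frac4{m^2}\,\mathbb E\psi^2 .
$$
For $\psi=f$, the first expectation is $(\mathbb E\Phi)^\top S(\mathbb E\Phi)\le\theta s$. For $\psi=f^2$, the conditional mean $\Phi^\top S\Phi$ lies in $[0,bs]$ and has mean $s^2$, while $\mathbb Ef^4\le b^2s^2$. Hence
$$
\operatorname{Var}U\le\frac{4\theta s}m+\frac{4s^2}{m^2},\qquad
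\operatorname{Var}V\le\frac{4bs^3}m+\frac{4b^2s^2}{m^2}.
$$

By Chebyshev's inequality, both statistics lie within four standard deviations of their means with probability at least $7/8$. On that event,
$$
\theta\le U+8\sqrt{\theta s/m}+8s/m\le U+\theta/2+40s/m,
$$
so $\theta\le2U+80s/m$. If $s>144b/m$, the same event gives $s^2-V\le(\frac23+\frac1{18})s^2$, and so $s\le2\sqrt V$. In either case $s\le2\sqrt V+144b/m$. Therefore
$$
\Pr(\theta\le B)\ge7/8. \tag{4}
$$
The variance bound also gives $\mathbb EU_+\le2\theta+3s/m$. Since $\mathbb E\sqrt V\le s$,
$$
\mathbb EB\le4\theta+166s/m+11520b/m^2. \tag{5}
$$

*Part (a).* By (4) and a Chernoff bound, the median falls below $\theta$ with probability at most $(7/16)^{\ell/2}\le\alpha/2$.

An invalid draw with $t_r>0$ has $\mu_{rj}-\tilde\mu_{rj}\ge\tau_j-\tilde\mu_{rj}>0$ for some $j$. It thus contributes at least $t_r/R$ to $\theta$. The fraction of invalid draws is therefore at most $R^{-1}\sum_r(1-t_r)+\theta$.

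Unconditionally, this fraction is an average of $R$ independent Bernoulli variables with mean $\rho$. By Hoeffding's inequality, it falls below $\rho-\sqrt{\lambda/(2R)}$ with probability at most $\alpha/2$. A union bound proves validity.

*Part (b).* Accuracy gives $\theta\le b/m^2$ and $\|K-\tilde K\|_w\le b/m$. Writing $e=\mu-\tilde\mu$, we have
$$
s=\|K+ee^\top\|_w\le\|K\|_w+\theta\le\|\tilde K\|_w+2b/m .
$$
By (5), $\mathbb EB\le12000\,\Pi(t)$. A median of nonnegative numbers is at most twice their average. Markov's inequality now shows that, with probability at least $7/8$,
$$
\widehat\rho\le\min_tF(t)+\sqrt{\lambda/(2R)} .
$$

It remains to evaluate $F$ at $t_r=\mathbf 1\{Q_r\in T\}$. Since $m\ge2A$, each forecast margin on $T$ is at least half the true margin. Hence $w\le4w^0$, where $w_a^0=t_r/(R\Delta_{Q_rj}^2)$. It follows that $b\le4JA^2$ and
$$
\Pi(t)\le4\|K\|_{w^0}/m+8JA^2/m^2 .
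$$
Separate the pairs $r\ne r'$ from the pairs $r=r'$, and use $\Gamma\le J^2A^4$ on $T\times T$. This gives
$$
\mathbb E\|K\|_{w^0}^2\le L^2+J^2A^4/R .
$$
Thus $\|K\|_{w^0}\le4(L+JA^2/\sqrt R)$ with probability at least $15/16$. By Chebyshev's inequality, the fraction of draws outside $T$ is at most $G(T^c)+2/\sqrt R$ with probability at least $15/16$. The three exceptional probabilities sum to at most $1/4$. ∎

### Proof of Theorem 2

Put $p=4/A=1/(50n)$. Mixing in $\dagger$ with probability $p$ sends a risk $x$ to $x+p(1-x)$. This never lowers a risk. Since $\tau_j\le3/4$, it raises every risk $x\ge\tau_j-1/A$ to at least $\tau_j$. It changes the law of $n$ records by at most $1/50$ in total variation.

*Part (a).* The law $(1-p)P+p\delta_\dagger$ invalidates every release with $\Delta_q<1/A$. An audit with $\Pr_P(\widehat\rho\le r)\ge3/4$ reports at most $r$ under this law with probability at least $0.73>\alpha$. If the audit is valid, then $r\ge G\{\Delta_q<1/A\}$.

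*Part (b).* Set
$$
M^2=3600J/\varepsilon^2,\qquad L=900M^2n/\sqrt\varepsilon .
$$
Then $A^2M^4/L^2\le\varepsilon/20$. Let $\mathcal Q=\{q:\Delta_q\ge1/A\}$. For $q\in\mathcal Q$, define
$$
\phi_{qj}=\{X_j(q,\cdot)-\mu_{qj}\}/\Delta_{qj},\qquad\text{so that }|\phi_{qj}|\le A .
$$
Inner products below are in $L^2(P)$, and kernel norms are in $L^2(P\otimes P)$.

**Step 1: splitting the releases.** For measurable $t:\mathcal Q\to[0,1]$, put
$$
\mathcal C_t(z,z')=\int t(q)\sum_j\phi_{qj}(z)\phi_{qj}(z')\,dG(q),
\qquad
v_t(q)=\int\Gamma(q,q')\,t(q')\,dG(q').
$$
Fubini's theorem gives
$$
\|\mathcal C_t\|^2=\int t\,v_t\,dG,\qquad
v_t(q)=\sum_j\iint\mathcal C_t(z,z')\phi_{qj}(z)\phi_{qj}(z')\,dP\,dP .
$$

Maximize $\int t\,dG-\|\mathcal C_t\|^2/(2L^2)$. The objective is concave and continuous on a weakly compact convex subset of $L^2(G)$, so a maximizer $t$ exists. Its gradient is $1-v_t/L^2$. Hence, almost everywhere,
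$$
v_t\le L^2\ \text{ on }\{t>0\},\qquad v_t\ge L^2\ \text{ on }\{t<1\}.
$$
The first inequality gives $\|\mathcal C_t\|\le L$. Put $T=\{t=1\}$. Since $\Gamma\ge0$, we have $H(T)\le\|\mathcal C_t\|\le L$. Thus $T$ is $(A,L)$-resolved.

Define the covariance kernel $\Sigma=M^2\mathcal C_t/L^2$. It satisfies
$$
\|\Sigma\|\le M^2/L,\qquad\Sigma(z,z)\le M^2JA^2/L^2\le1/2 .
$$
Let $h$ be a centered Gaussian process with covariance $\Sigma$. A jointly measurable version exists, by expansion in a basis of the separable space $L^2(G)^J$.

For almost every $q\in\mathcal Q\setminus T$, the variances of $\langle h,\phi_{qj}\rangle$ sum over $j$ to at least $M^2$. Choose $j(q)$ for which the standard deviation is at least $60/\varepsilon$, and write $\phi_q=\phi_{qj(q)}$.

**Step 2: a bounded perturbation.** With $\xi$ an independent standard normal, define
$$
g(z)=\mathbb E\Big[\operatorname{sign}\big\{h(z)+\sqrt{1-\Sigma(z,z)}\,\xi\big\}\ \Big|\ h\Big].
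$$
Then $|g|<1$, and replacing $h$ by $-h$ replaces $g$ by $-g$. The variable inside the sign is standard normal, so the Gaussian sign identities give
$$
\mathbb Eg(z)g(z')=\tfrac2\pi\arcsin\Sigma(z,z'),\qquad
\mathbb Eg(z)h(z')=\sqrt{\tfrac2\pi}\,\Sigma(z,z').
$$
The remainder $u=g-\sqrt{2/\pi}\,h$ therefore has covariance $\frac2\pi(\arcsin\Sigma-\Sigma)$. This is at most $\Sigma^2$ in absolute value, pointwise. Hence
$$
\mathbb E\langle u,\phi_q\rangle^2\le A^2\|\Sigma\|^2\le\varepsilon/20 .
$$
For almost every $q\in\mathcal Q\setminus T$, Chebyshev's inequality and the bound on the Gaussian density now give
$$
\Pr\{|\langle g,\phi_q\rangle|<2\}
\le\Pr\{|\langle u,\phi_q\rangle|>1\}+\Pr\{\sqrt{2/\pi}\,|\langle h,\phi_q\rangle|<3\}
\le\frac\varepsilon{10}. \tag{6}
$$

Define the target laws
$$
d\bar P_h=\frac{(1+g)\,dP}{1+\langle g,1\rangle},\qquad P_h=(1-p)\bar P_h+p\delta_\dagger .
$$
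Passing from $P$ to $\bar P_h$ changes $\mu_{qj}$ by
$$
\frac{\langle g,X_j(q,\cdot)-\mu_{qj}\rangle}{1+\langle g,1\rangle},
$$
and the denominator lies in $(0,2)$.

**Step 3: many releases become invalid.** If $q\in\mathcal Q\setminus T$ and $|\langle g,\phi_q\rangle|\ge2$, then $q$ is invalid under $P_h$ or $P_{-h}$.

If $q\notin\mathcal Q$, some requirement has margin below $1/A$. One of $\bar P_h$ and $\bar P_{-h}$ does not lower that risk, and mixing in $\dagger$ then invalidates $q$.

By (6), Fubini's theorem, and Markov's inequality, with probability at least $19/20$,
$$
\rho(P_h)+\rho(P_{-h})\ge G(T^c)-2\varepsilon .
$$
Since $h$ and $-h$ have the same law,
$$
\Pr\{\rho(P_h)\ge G(T^c)/2-\varepsilon\}\ge19/40. \tag{7}
$$

**Step 4: the perturbation is undetectable.** We show that every $\psi:\mathcal Z^n\to[0,1]$, where $\mathcal Z$ is the record space, satisfies
$$
\mathbb E_h\,\mathbb E_{P_h^n}\psi\ge\mathbb E_{P^n}\psi-3/50. \tag{8}
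$$

Draw $N=12n$ records from $P$, independently of $h$. With independent standard normals $\xi_i$, put
$$
Y_i=h(Z_i)+\sqrt{1-\Sigma(Z_i,Z_i)}\,\xi_i .
$$
Accept record $i$ if $Y_i>0$. Given $h$, the accepted records are i.i.d. from $\bar P_h$. Let $\Psi$ be $\psi$ evaluated at the first $n$ accepted records, or zero if there are fewer than $n$. Then $\mathbb E\Psi\le\mathbb E_h\mathbb E_{\bar P_h^n}\psi$.

Now integrate out $h$. Given the records, $Y\sim N(0,I+E)$, where $E$ has zero diagonal and off-diagonal entries $\Sigma(Z_i,Z_{i'})$. The independent noise ensures $I+E\succeq I/2$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$,
$$
\mathrm{KL}\{N(0,I+E)\,\|\,N(0,I)\}\le\tfrac12\|E\|_F^2 .
$$
By Pinsker's inequality, replacing $Y$ by independent standard normals changes $\mathbb E\Psi$ by at most
$$
\tfrac12\mathbb E\|E\|_F\le\tfrac12N\|\Sigma\|\le6nM^2/L\le1/50 .
$$

After this replacement, acceptances are fair coin flips independent of the records. Fewer than $n$ are accepted with probability at most $e^{-50n/12}\le1/50$. So the new expectation is at least $\mathbb E_{P^n}\psi-1/50$. Mixing in $\dagger$ costs a further $1/50$, which proves (8).

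**Step 5: conclusion.** Suppose a valid audit has $\Pr_P(\widehat\rho\le r)\ge3/4$ for some $r<G(T^c)/2-\varepsilon$. Let $\psi$ be its probability of reporting at most $r$, given the records. By (8), the mixture expectation of $\psi$ is at least $0.69$. By (7) and validity, it is at most
$$
1-\tfrac{19}{40}(1-\alpha)<0.65 .
$$
This contradiction gives $\rho_n^*(P)\ge G(T^c)/2-\varepsilon$. ∎

### Proof of Theorem 3

For (a), take $T$ from Theorem 2(b), applied with $\varepsilon/4$. Then $G(T^c)\le2\rho_n^*+\varepsilon/2$, with $A=200n$ and $L\le CJ\varepsilon^{-5/2}n$. The conditions on $m$ and $R$ make the remainder in Theorem 1(b) at most $\varepsilon/2$.

For (b), take $T=\{q:\Delta_q\ge1/A\}$ with $A=200n$. This set is $(A,JA^2)$-resolved, and Theorem 2(a) gives $G(T^c)\le\rho_n^*$. Apply Theorem 1(b) again.

The left inequality in (3) follows from Theorem 2(b), because $A\le L$ there.

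For the right inequality, let $L=\varepsilon n/(C\lambda\sqrt J)$. If $L<1$, then $\delta(L)=1$ and there is nothing to prove. Otherwise run (2) with $m=\lfloor n/\ell\rfloor$, exact forecasts computed from $P$, and $R$ sufficiently large. This audit is valid by Theorem 1(a). Apply Theorem 1(b) to an $(L,L)$-resolved set with $G(T^c)\le\delta(L)+\varepsilon/2$. ∎

### Proof of Theorem 4

We use the gap form of [15, Theorem 1.1], which is what the reduction in that paper establishes. For each fixed $\xi>0$, given labelled examples $(x_r,y_r)\in\{0,1\}^{d-1}\times\{\pm1\}$, it is NP-hard to distinguish two cases:

- **Yes:** some conjunction of literals labels at least a $1-\xi$ fraction correctly.
- **No:** every halfspace labels at most a $\frac12+\xi$ fraction correctly.

An example distribution can be replaced by a polynomial-size sample, by uniform convergence for halfspaces. This does not affect a conclusion about $\mathsf{BPP}$.

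Take $\xi=\varepsilon/7$ and put $a_r=y_r(x_r,1)\in\{0,\pm1\}^d$. In the No case, for every $v\in\mathbb R^d$, at most a $\frac12+\xi$ fraction of examples have $\langle a_r,v\rangle>0$.

In the Yes case, consider the affine function $\frac12-\#\{\text{false literals}\}$. Dividing its coefficients by $d$ gives $v\in[-1,1]^d$ with $\langle a_r,v\rangle\ge1/(2d)$ on at least a $1-\xi$ fraction.

*The instance.* Set
$$
\Lambda=\lceil\lambda\rceil,\qquad n=\big\lceil(3200d^4\Lambda^2)^{1/\varepsilon}\big\rceil,\qquad\gamma=\frac\Lambda n,\qquad\beta=\frac{2\rho_0}{1+2\xi}.
$$
Thus $n$ is polynomial in $d$, $\gamma\le1/4$, and $\beta\le1$.

The records are $\dagger$ and the pairs $(i,\sigma)\in\{1,\dots,d\}\times\{\pm1\}$. The nominal law $P$ is uniform on the pairs, and $\tau=1/2$. With probability $\beta$, the mechanism releases a uniformly chosen example $r$, whose loss is
$$
X\big(r,(i,\sigma)\big)=\tfrac12-\gamma+\tfrac14\sigma a_{ri}.
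$$
Otherwise it outputs a safe release, whose loss is zero on every pair.

*No case.* Consider the audit that reports $\rho_0$ if none of its $n$ records is $\dagger$, and reports one otherwise. If $P'(\dagger)>\gamma$, it reports $\rho_0$ with probability at most $e^{-n\gamma}\le\alpha$.

If $P'(\dagger)\le\gamma$, the safe release is valid. Let $P''$ be $P'$ conditioned on the pairs, and put $v_i=P''(i,+)-P''(i,-)$. A release with $\langle a_r,v\rangle\le0$ has risk at most
$$
\tfrac12-\gamma+\gamma(\tfrac12+\gamma)<\tfrac12 .
$$
Hence $\rho(P')\le\beta(\frac12+\xi)=\rho_0$.

This audit is therefore valid, and $\rho_n^*(P)\le\rho_0$. By hypothesis, the efficient audit reports at most $(2-\varepsilon)\rho_0$ under $P$ with probability at least $3/4$.

*Yes case.* Put $\zeta=8d^2\gamma\le1$ and
$$
P'(i,\sigma)=\frac{1+\sigma\zeta v_i}{2d}.
$$
Release $r$ now has risk $\frac12-\gamma+\zeta\langle a_r,v\rangle/(4d)$. This is at least $\frac12$ whenever $\langle a_r,v\rangle\ge1/(2d)$. Thus
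$$
\rho(P')\ge\beta(1-\xi)\ge2\rho_0(1-3\xi)>(2-\varepsilon)\rho_0 .
$$
Moreover, $\mathrm{KL}(P'\|P)\le\zeta^2$ and $n^{2-\varepsilon}\zeta^2\le1/50$. By Pinsker's inequality, the two sample laws are within $0.1$ in total variation. Validity under $P'$ implies that, under $P$, the audit reports at most $(2-\varepsilon)\rho_0$ with probability at most $\alpha+0.1\le0.35$.

Running the efficient audit on simulated records from $P$ separates the two cases in randomized polynomial time. ∎

### Proof of Proposition 5

Let $k=\lceil\gamma^{-2}\rceil$. Take $G$ uniform on $\{1,\dots,k\}$, records $z\in\{0,1\}^k$, loss $X(q,z)=z_q$, and $\tau=1/2$. The all-ones record serves as $\dagger$.

Let $\mathcal P$ contain the product laws in which at least $90\%$ of the coordinates have mean $\frac12-\gamma$. Those coordinates form a set $T$ with margin $\gamma$ and $H(T)^2\le1/(k\gamma^4)\le\gamma^{-2}$. Hence $\delta(1/\gamma)\le0.1$, and (3) gives the first property.

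Put $D=\lceil\log_2(100k)\rceil$ and $u_0=10\gamma D^2$. For small $\gamma$, we have $u_0<1/2$. For polynomials $\varphi$ of degree at most $D$, Markov's derivative inequality gives
$$
|\varphi(-\gamma)-\varphi(0)|\le\tfrac1{10}\max_{[-u_0,u_0]}|\varphi| .
$$
By Hahn–Banach and Riesz representation, this functional is integration against a signed measure $\nu_+-\nu_-$ on $[-u_0,u_0]$. Its two parts have equal mass $\omega\le1/20$. The probability laws
$$
\pi_1=\frac{\delta_{-\gamma}+\nu_-}{1+\omega},\qquad\pi_0=\frac{\delta_0+\nu_+}{1+\omega}
$$
therefore share their first $D$ moments.

Give each coordinate mean $\frac12+u$, with $u$ drawn independently across coordinates from $\pi_1$ or from $\pi_0$. For small $\gamma$, the first prior lies in $\mathcal P$ with probability at least $0.99$. The second has $\rho\ge0.9$ with probability at least $0.99$.

With $N$ records, one coordinate has density $\prod_{i\le N}(1+2u\sigma_i)$ relative to fair signs. Suppose $N\le1/(16u_0^2)$. By Parseval's identity, the squared $L^2$ distance between its two mixture densities is at most
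$$
4\sum_{j>D}(4Nu_0^2)^j\le\tfrac43\,4^{-D}.
$$
Summing over coordinates, the full mixtures are within $k2^{-D}\le0.01$ in total variation.

The supposed audit reports less than $0.9$ with probability at least $0.74$ under the first mixture. Validity caps that probability at $0.26$ under the second. This is impossible, so $N>1/(1600\gamma^2D^4)$. ∎
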